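\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[sort&compress,numbers]{natbib}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\btau}{\bar{\tau}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\ip}[2]{\langle {#1},\, {#2} \rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Just Over Half a Derivative: Sharp Rates for\\ Asynchronous SGD with Non-Monotone Step Sizes}
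\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Step sizes that react to observed delays or gradients go up as well as down, and they do so differently in different coordinates. We determine what this costs projected stochastic gradient descent on convex problems. If bounded step-size multipliers change by at most $\omega(m)$ over $m$ iterations, then the worst-case error after $T$ iterations with a tuned base step is of order
\[
\sigma R\Bigl(T^{-1/2}+\sum\nolimits_{m\le T}\omega(m)\,m^{-3/2}\Bigr),
\]
where $\sigma$ is the noise level and $R$ the diameter. The upper bound allows matrix-valued, data-dependent multipliers and unbounded random delays. The lower bound holds for every concave $\omega$, every base step and every averaging rule, with diagonal multipliers fixed in advance. The optimal rate thus survives exactly when a Dini condition holds. H\"older continuity in $t/T$ with any exponent above $1/2$ suffices, whereas the usual total variation argument needs exponent $1$. As an application, we show that coordinatewise AdaDelay can fail under mere boundedness of its multipliers, and that with H\"older multipliers its asymptotic error bound is free of the delay.
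\end{abstract}

\section{Introduction}
Our subject is the problem
\begin{equation}\label{eq:prob}
\min_{x\in\Xc}\ f(x),
\end{equation}
where $f$ is convex, $\Xc\subset\reals^d$ is compact and convex, and only noisy and possibly stale gradients are available. Projected stochastic gradient descent (SGD) attains the optimal error $O(1/\sqrt T)$ after $T$ steps~\citep{ny}. In large systems each coordinate, or each shard of a parameter server, has its own step size, and these step sizes follow events that the user does not control.

\paragraph{Motivation.} The AdaDelay method of Sra, Yu, Li and Smola~\citep{sra} is a clear instance. It uses the step $1/(L+c_t\sqrt{t+\tau_t})$, where $\tau_t$ is the delay just observed, and so gives up monotonicity on purpose. Its Corollary~3.4 asserts that the rate is unaffected by any multipliers $c_t$ that are bounded above and away from zero. Its experiments invoke that corollary with a separate multiplier for each coordinate.

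A fluctuating scalar step only reweights the iterations. Fluctuating coordinatewise steps change the geometry, so that distances to the solution no longer telescope. The standard remedy is to pay for every change separately, through the total variation of the multipliers. That gives the optimal rate only if the total variation stays bounded as $T$ grows, which leaves little room to react to anything. We ask how irregular the step sizes may be before the optimal rate is lost, and what the rate is beyond that point.

\paragraph{Contributions.} We answer both questions up to constant factors, in terms of the modulus of continuity $\omega$ of the multipliers. The governing quantity is the \emph{roughness} $\rho\asymp\sum_{m\le T}\omega(m)m^{-3/2}$.

Theorem~\ref{thm:upper} shows that irregular multipliers add at most $O(\sigma R\rho)$ to the leading error term, also under delays. Theorem~\ref{thm:lower} shows that this cost is attained for every concave $\omega$. If the multipliers have modulus $\Omega$ as functions of $t/T$, then the worst-case rate is $1/\sqrt T$ if and only if
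\[
\int_0^1\Omega(h)\,h^{-3/2}\,dh<\infty .
\]
For H\"older exponent $\gamma$ the total variation argument gives the rate $T^{-\gamma/2}$. The true rate is $T^{-\min(\gamma,1/2)}$, with one logarithmic factor at $\gamma=1/2$. In particular, the total variation may grow almost like $\sqrt T$ at no cost. Theorem~\ref{thm:every} adds a lower bound for each individual sequence that is persistently rough in two coordinates.

The upper bound fails for adversarial online losses (Section~\ref{sec:ex}), so it cannot come from a general regret bound. Our proof uses a property of fixed convex objectives: on average, over windows up to a critical length, the iterates move no faster than a random walk.

\paragraph{Related Work.} Convex analyses of adaptive methods typically use monotone metrics~\citep{dhs,rkk,ms}. Variable metric splitting and subgradient methods assume summable changes of the metric~\citep{cv,bbr}. Analyses of non-monotone rules charge the step-size increases one at a time~\citep{sav,anon}. Reddi, Kale and Kumar~\citep{rkk} and Savarese~\citep{sav} give counterexamples in which the step size is correlated with the current sample. In our lower bounds it is independent of the data. For smooth unconstrained problems, descent arguments give convergence or small gradients without monotonicity~\citep{sun,def}, but they do not give the optimal rate for~\eqref{eq:prob}.

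The effect of delays is by now well understood for scalar step sizes~\citep{ad,faj,sk,cohen,mish,kol,agk}. We make no claim to improve the best algorithms in that literature. Our question is which step-size rules are safe.

We borrow three ideas. Comparing an iterate with earlier iterates is familiar from last-iterate analysis~\citep{sz}. Our dyadic decomposition is the one behind Young's integral~\citep{young}. The hard multipliers come from the classical use of Rudin--Shapiro polynomials to show that Bernstein's theorem on absolutely convergent Fourier series is sharp~\citep{rudin,katz}. The threshold $1/2$ also occurs in Lions' maximal regularity problem for linear evolution equations~\citep{ho,fack}. Like Fackler~\citep{fack}, we choose a bad trajectory first and then build a problem around it.

\section{Problem Setup and Algorithm}
We use the parameter-server model of~\citep{ad,sra}, and allow each coordinate its own delay. The gradient $g_t$ applied at step $t$ was computed at the point $\hat x_t$ with coordinates $\hat x_{t,j}=x_{t-\tau_{t,j},j}$, where $\tau_{t,j}\ge0$. The initial history $(x_s)_{s\le1}$ is an arbitrary, possibly random, sequence in $\Xc$. Let $(\Fc_t)$ be a filtration such that $(x_s)_{s\le t}$ and $\tau_t$ are $\Fc_t$-measurable.

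\begin{assum}[Objective and domain]\label{as:f}
The function $f$ is convex on $\reals^d$ with an $L$-Lipschitz gradient, and $\Xc$ has diameter at most $R$.
\end{assum}
\begin{assum}[Noise]\label{as:noise}
We have $\E[g_t\mid\Fc_t]=\nabla f(\hat x_t)$ and $\E\norm{g_t-\nabla f(\hat x_t)}^2\le\sigma^2$.
\end{assum}

\paragraph{Notation:} Vectors carry the Euclidean norm, matrices the operator norm, and $\norm{x}_H^2=\ip{Hx}{x}$. We fix a minimizer $x^*$ and write $f^*=f(x^*)$. The letters $C$ and $c$ denote positive universal constants, and $\asymp$ means equality up to such constants.

\subsection{Delay model}
\begin{assum}[Delay]\label{as:delay}
There are numbers $p_k\ge0$ with $\mathbb P(\tau_{t,j}=k\mid (x_s)_{s\le t})\le p_k$ for all $t$, $j$ and $k\ge1$. The sums $\btau=\sum_kkp_k$ and $B^2=\sum_kk^2p_k$ are finite.
\end{assum}
This covers constant delays, the uniform model of~\citep{sra}, and i.i.d.\ delays with finite variance. Delays of different coordinates may be dependent, and the $p_k$ need not sum to one.

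\subsection{Algorithm}
Given a base step $\alpha>0$ and symmetric matrices $H_t$, which we call \emph{multipliers}, the server computes
\begin{equation}\label{eq:iter}
x_{t+1}=\argmin_{x\in\Xc}\Bigl[\ip{g_t}{x}+\frac1{2\alpha}\norm{x-x_t}_{H_t}^2\Bigr],\qquad t=1,\dots,T.
\end{equation}
For diagonal $H_t$, coordinate $j$ has step size $\alpha/(H_t)_{jj}$. We assume $T\ge4$. The output $\bar x_T$ is the average of $x_{t+1}$ over $T/2\le t\le T$. The matrix $H_t$ may depend on the whole past, on $\tau_t$, and on $g_t$.

\begin{assum}[Multipliers]\label{as:H}
We have $I\preceq H_t\preceq\kappa I$, and one of the following holds for a nondecreasing function $\omega\ge0$.
\begin{enumerate}[(A)]
\item \textbf{Uniform modulus:} $\norm{H_t-H_s}\le\omega(|t-s|)$ almost surely, for all $s,t$.
\item \textbf{Mean-square modulus:} $\frac1T\sum_{t=1}^T\E\norm{H_t-H_{\max(t-m,1)}}^2\le\omega(m)^2$ for all $m\ge1$.
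\end{enumerate}
\end{assum}
Condition (A) implies (B). In both cases we define the \emph{roughness}
\begin{equation}\label{eq:rho}
\rho=\sum_{k\ge0:\ 2^k\le T}\omega(2^k)\,2^{-k/2}.
\end{equation}
We call $\omega:[0,\infty)\to[0,1]$ a \emph{concave modulus} if it is concave and nondecreasing with $\omega(0)=0$. For such functions, $\rho\asymp\sum_{m=1}^T\omega(m)m^{-3/2}$.

\section{Analysis}
We state the results here. The appendices contain complete proofs.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:f}--\ref{as:delay} hold, and suppose that
\begin{equation}\label{eq:step}
\alpha L\,(1+\btau+B^2\rho^2)\le2^{-15}.
\end{equation}
Under Assumption~\ref{as:H}~(A),
\[
\E f(\bar x_T)-f^*\le C\Bigl[\frac{\kappa^2R^2}{\alpha T}+\alpha\sigma^2+\kappa\sigma R\rho+L\btau R^2\rho^2\Bigr],
\]
while under Assumption~\ref{as:H}~(B),
\[
\E f(\bar x_T)-f^*\le C\Bigl[\frac{\kappa^2R^2(1+T\rho^2)}{\alpha T}+\alpha\sigma^2\Bigr].
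\]
\end{theorem}
\begin{proof}[Proof Sketch.]
On a window of consecutive steps we replace $H_t$ by its value at the start of the window. Lemma~\ref{lem:freeze} splits the resulting error over dyadic scales. At scale $2^k$ it is a product of an increment of $H$ and a displacement of the iterates. Taking the first iterate of the window as comparator, we show by induction on $m$ that the typical displacement over $m$ steps grows like $\sqrt m$, as long as $m\lesssim\rho^{-2}$ (Lemma~\ref{lem:diff}). Scale $2^k$ then costs a multiple of $\omega(2^k)2^{-k/2}$ per step. The same displacement bound controls the stale reads (Lemma~\ref{lem:delay}). Taking $x^*$ as comparator gives the result.
\end{proof}

Without delays, the classical argument gives the second bound with $V=\E\sum_t\norm{H_{t+1}-H_t}$ in place of $T\rho^2$, apart from the powers of $\kappa$. For a concave modulus, $V$ can be as large as $T\omega(1)$, while $\omega(m)\le\min(1,m\omega(1))$ implies $\rho^2\le C\omega(1)$. So for fixed $\kappa$ the new bound is at least as good on every such class. For an individual sequence, (B) holds with $\omega(m)^2=\kappa mV/T$, which recovers the classical tuned rate up to a factor $\log T$.

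\begin{theorem}\label{thm:lower}
Let $\omega$ be a concave modulus and let $\alpha,\sigma,R>0$. There are deterministic diagonal multipliers satisfying Assumption~\ref{as:H}~(A) with $\kappa=2$, and a problem with a linear objective, no delays, diameter at most $R$ and noise of norm at most $\sigma$, with the following property. Almost surely, every $x$ in the convex hull of $x_1,\dots,x_{T+1}$ satisfies
\[
f(x)-f^*\ge c\Bigl[\frac{R^2}{\alpha T}+\min(\alpha\sigma^2,\sigma R)+\sigma R\rho\Bigr].
\]
\end{theorem}
\begin{proof}[Proof Sketch.]
We make the iterates travel around a closed polygon with nearly orthogonal edges. The edges sum to zero, but the edges weighted by $H_t$ do not, and their mean balances a slope of $f$ that the method never descends. The coordinates use shifted copies of one periodic wave. The slope is then proportional to the $\ell_1$ norm of the wave's Fourier coefficients, and Lemma~\ref{lem:wave} makes it of order $\sigma\rho$. Lemma~\ref{lem:steer} drives the motion by zero-mean noise.
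\end{proof}

Without delays, for $\kappa=2$ and every $\alpha\le R/\sigma$ satisfying~\eqref{eq:step}, the two theorems agree term by term under (A). To optimize over $\alpha$, fix $\kappa=2$, $\sigma>0$, $R$, $L$ and $(p_k)$. Let $\Ec_T(\omega)$ be the infimum over $\alpha$ of the supremum of $\E f(\bar x_T)-f^*$ over all dimensions, problems, delays and multipliers satisfying our assumptions. The next two results hold whether (A) or (B) is used in this definition.

\begin{corr}\label{cor:rate}
Let $\omega$ be a concave modulus. If $\alpha=(R/\sigma)(T^{-1/2}+\rho)$ satisfies~\eqref{eq:step}, then
\[
\Ec_T(\omega)\asymp\sigma R\,(T^{-1/2}+\rho).
\]
\end{corr}
\begin{proof}
Insert this $\alpha$ into the second bound of Theorem~\ref{thm:upper}. In Theorem~\ref{thm:lower}, the first two terms in the bracket sum to at least $\sigma R/\sqrt T$ for every $\alpha$.
\end{proof}

\begin{corr}\label{cor:dini}
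Let $\Omega:[0,1]\to[0,1]$ be continuous, concave and nondecreasing with $\Omega(0)=0$. Put $\omega(m)=\Omega(\min(m/T,1))$. For all large $T$,
\[
\Ec_T(\omega)\asymp\frac{\sigma R}{\sqrt T}\Bigl(1+\int_{1/T}^1\Omega(h)\,h^{-3/2}\,dh\Bigr).
\]
Hence $\Ec_T=O(T^{-1/2})$ if and only if $\int_0^1\Omega(h)h^{-3/2}dh<\infty$. For $\Omega(h)=h^\gamma$ the rate is $T^{-1/2}$ if $\gamma>1/2$, is $T^{-1/2}\log T$ if $\gamma=1/2$, and is $T^{-\gamma}$ if $\gamma<1/2$.
\end{corr}
\begin{proof}
Dominated convergence in~\eqref{eq:rho} gives $\rho\to0$, so Corollary~\ref{cor:rate} applies for large $T$. With $h_k=2^k/T$ we have $\sqrt T\rho=\sum_{h_k\le1}\Omega(h_k)h_k^{-1/2}$. This sum is comparable to the integral because $\Omega(h)\le\Omega(2h)\le2\Omega(h)$.
\end{proof}

The multipliers in Theorem~\ref{thm:lower} are designed to make all scales contribute at once. The cost of a single scale is incurred by any sequence that is persistently rough at that scale.

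\begin{theorem}\label{thm:every}
Let $H_t=\diag(h_t,h_t',1,1)$ with arbitrary deterministic $h_t,h_t'\in[1,2]$, and put $q_t=h_t/(h_t+h_t')$. Suppose that $2m$ divides $T$ and that
\[
\frac1m\sum_{t=s}^{s+m-1}|q_{t+m}-q_t|\ge\delta>0\qquad\text{for } s=1,\ 2m+1,\ \dots,\ T-2m+1 .
\]
For all $\alpha,\sigma,R>0$ there is a problem on $\reals^4$, of the kind in Theorem~\ref{thm:lower}, on which every convex combination of the iterates has error at least $\sigma R\delta/(48\sqrt m)$.
\end{theorem}

\begin{rmk}[Nonsmooth objectives]\label{rmk:lip}
Suppose that there are no delays, that $f$ is convex and $\sigma$-Lipschitz, and that $g_t$ is a conditionally unbiased subgradient with $\E\norm{g_t}^2\le\sigma^2$. Then Theorem~\ref{thm:upper} holds with $L=0$. For $R/(\sigma T)\le\alpha\le R/\sigma$, the bound of Theorem~\ref{thm:lower} holds in this class with \emph{exact} gradients. Both claims are proved in the appendices.
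\end{rmk}

\section{Examples}\label{sec:ex}

\paragraph{AdaDelay.} Coordinatewise AdaDelay is iteration~\eqref{eq:iter} with step sizes
\begin{equation}\label{eq:ada}
\bigl(L+c_{t,j}\sqrt{t+\min(\tau_{t,j},t)}\bigr)^{-1},\qquad 0<c_{\min}\le c_{t,j}\le c_{\max}.
\end{equation}
Boundedness alone does not preserve the rate. The coordinatewise reading of \citep[Corollary~3.4]{sra} already fails for i.i.d.\ linear losses.

\begin{prop}\label{prop:iid}
Take $d=2$, $L=0$ and no delays. Let $c_t=(1,3)$ for odd $t$ and $c_t=(3,1)$ for even $t$. For every $T$ there are i.i.d.\ linear losses with gradients of norm at most $1$, on a half of the unit disk, for which any average of $x_1,\dots,x_{T+1}$ has expected error at least $c/\sqrt{\log T}$.
\end{prop}

A H\"older condition repairs the statement, and it also removes the delay from the bound.

\begin{corr}\label{cor:ada}
Let Assumptions~\ref{as:f}--\ref{as:delay} hold. Let the coordinates form $S$ shards, with a common delay within each shard. Suppose that for some $\Lambda$ and some $\gamma\in(1/2,1]$,
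\[
\bigl(\E\max\nolimits_j|c_{t,j}-c_{s,j}|^2\bigr)^{1/2}\le\Lambda c_{\max}\bigl((t-s)/t\bigr)^\gamma\qquad(t/2\le s\le t).
\]
Run~\eqref{eq:ada} for $2T$ steps, and let $\bar x$ be the average of $x_{t+1}$ over $3T/2\le t\le2T$. There is a constant $C'$, depending only on $\gamma$, $\Lambda$ and $c_{\max}/c_{\min}$, such that
\[
\E f(\bar x)-f^*\le\frac{C'}{\sqrt T}\Bigl(c_{\min}R^2+\frac{\sigma^2}{c_{\min}}\Bigr)
\quad\text{whenever}\quad T\ge SB^2+\frac{C'L^2(1+\btau)^2}{c_{\min}^2}.
\]
\end{corr}
In the leading term of~\citep[Theorem~3.1]{sra}, by comparison, $R^2$ is multiplied by the mean delay. The multipliers in the experiments of~\citep{sra} are square roots of running means of weighted squared gradients. If the gradient entries are at most $c_{\max}$ in absolute value and these multipliers stay above $c_{\min}$, they satisfy the hypothesis with $\gamma=1$ and $\Lambda=c_{\max}/c_{\min}$.

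\paragraph{Martingale multipliers.} Suppose that each of $S$ shards uses a martingale with values in $[1,2]$ as its multiplier. A posterior mean of a bounded property of that shard is an example. Orthogonality of increments gives (B) with $\omega(m)=\sqrt{Sm/T}$. For large $T$ the tuned error is therefore $O(\sigma R\sqrt{S/T}\log T)$. The total variation can be of order $\sqrt T$, in which case the classical argument gives only $T^{-1/4}$.

\paragraph{Online losses.} The theorem needs a fixed objective. Let $\Xc=[-1,1]$, $\alpha=T^{-1/2}$ and $H_t=1+\delta(1+\sin\alpha t)$, where $\delta=\frac12T^{-\gamma/2}$ and $\gamma<1$. Then (A) holds with $\omega(m)=(m/T)^\gamma$. Put $x_t=\frac12\cos\alpha t$. This path is generated by the bounded linear losses with slopes
\[
g_t=H_t(x_t-x_{t+1})/\alpha=\tfrac12H_t\sin\alpha t+O(\alpha).
\]
The average regret against the point $-1$ is $\frac1T\sum_tg_t(x_t+1)=\delta/4+O(T^{-1/2})$. It has order $T^{-\gamma/2}$ even when $\gamma>1/2$.

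\section{Conclusions}
The worst-case price of non-monotone step sizes in stochastic convex optimization is the roughness~\eqref{eq:rho}. Slightly more than half a derivative in time preserves the optimal rate, even with stale gradients, and half a derivative does not.

Three points remain open. We have not optimized the dependence on $\kappa$. The term $L\btau R^2\rho^2$ in Theorem~\ref{thm:upper} has no matching lower bound. Finally, our matching instances use either a nonsmooth objective or noise whose law depends on the time and the iterate. For i.i.d.\ smooth convex sample losses and data-independent multipliers, Proposition~\ref{prop:iid} shows that some regularity is necessary, but the threshold could lie below $1/2$.

\appendix
\section{Technical details of the upper bound}
Throughout this appendix, $e_t=\E f(x_t)-f^*\ge0$.

\subsection{Bounding one step}
The first lemma is standard; compare~\citep{ad,sra}. We will need it for comparators other than $x^*$.

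\begin{lemma}\label{lem:one}
For every $\Fc_t$-measurable $u\in\Xc$,
\[
2\alpha\,\E[f(x_{t+1})-f(u)]+\E\bigl[\norm{x_{t+1}-u}_{H_t}^2-\norm{x_t-u}_{H_t}^2\bigr]\le\nu_t:=2\alpha^2\sigma^2+2\alpha L\,\E\norm{x_t-\hat x_t}^2 .
\]
\end{lemma}
\begin{proof}
Put $\Delta=x_{t+1}-x_t$ and $\zeta=g_t-\nabla f(\hat x_t)$. Optimality in~\eqref{eq:iter} and $H_t\succeq I$ give
\begin{equation}\label{eq:opt}
2\alpha\ip{g_t}{x_{t+1}-u}\le\norm{x_t-u}_{H_t}^2-\norm{x_{t+1}-u}_{H_t}^2-\norm\Delta^2 .
\end{equation}
Convexity and smoothness at $\hat x_t$ give
\[
f(x_{t+1})-f(u)\le\ip{g_t-\zeta}{x_{t+1}-u}+L\norm\Delta^2+L\norm{x_t-\hat x_t}^2 .
\]
Now $\E\ip{\zeta}{x_t-u}=0$ and $-2\alpha\ip\zeta\Delta\le2\alpha^2\norm\zeta^2+\frac12\norm\Delta^2$. Since $2\alpha L\le\frac12$, the terms in $\norm\Delta^2$ have a nonpositive sum.
\end{proof}

In the setting of Remark~\ref{rmk:lip} we have instead
\[
\E[f(x_{t+1})-f(u)]\le\E\bigl[\ip{g_t}{x_{t+1}-u}+(\sigma+\norm{g_t})\norm\Delta\bigr].
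\]
With~\eqref{eq:opt}, this gives the lemma with $\nu_t=4\alpha^2\sigma^2$. Smoothness is not used again, so the rest of the proof also covers that setting.

\subsection{Bounding the cost of freezing the metric}
Fix $1\le t_0\le t_1\le T$, and put $n=t_1-t_0+1$ and $\Nc=\sum_{t=t_0}^{t_1}\nu_t$. Define $y_t$ for all $t\in\ints$ by
\[
y_t=x_{t_0}\ \ (t\le t_0),\qquad y_t=x_t\ \ (t_0\le t\le t_1+1),\qquad y_t=x_{t_1+1}\ \ (t\ge t_1+1).
\]
Set $H_t=H_1$ for $t<1$ and $H_t=H_T$ for $t>T$. Sums over $s$ range over $\ints$. Let
\[
D(m)=\max_{1\le l\le m}\Bigl(\sum_s\E\norm{y_{s+l}-y_s}^2\Bigr)^{1/2},\qquad
W(m)=\sum_{k\ge0:\ 2^k<m}\omega(2^k)\,D(2^k)\,2^{-k}.
\]
For $l\le n$, the increment $y_{s+l}-y_s$ vanishes outside a fixed set of at most $2n$ values of $s$. Define the freezing error $\Gamma_{s,m}(u)$ by
\begin{equation}\label{eq:gamma}
\sum_{t=s}^{s+m-1}\bigl[\norm{y_{t+1}-u}_{H_t}^2-\norm{y_t-u}_{H_t}^2\bigr]
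=\norm{y_{s+m}-u}_{H_s}^2-\norm{y_s-u}_{H_s}^2+\Gamma_{s,m}(u).
\end{equation}

\begin{lemma}\label{lem:freeze}
Let $m\le n$, and let $u_s$ be any random points of $\Xc$. Then
\begin{align}
\textstyle\sum_s\E|\Gamma_{s,m}(y_s)|&\le2mW(m)D(m)&&\text{under (A)},\label{eq:g1}\\
\textstyle\sum_s\E|\Gamma_{s,m}(u_s)|&\le2mW(m)R\sqrt{2n}&&\text{under (A)},\label{eq:g2}\\
\textstyle\sum_s\E|\Gamma_{s,m}(u_s)|&\le2mW(m)R\sqrt T&&\text{under (B)}.\label{eq:g3}
\end{align}
\end{lemma}
\begin{proof}
For $1\le i<m$, let $\ell_i$ be the largest power of two dividing $i$, and put $i'=\min(i+\ell_i,m)$. Fix $0\le j<m$. The indices $i\ge1$ with $i\le j<i'$ are the nonzero numbers obtained from $j$ by deleting its lowest binary one zero or more times. One such deletion turns $i$ into $i-\ell_i$. Hence
\[
H_{s+j}-H_s=\sum_{i:\ i\le j<i'}(H_{s+i}-H_{s+i-\ell_i}).
\]
Insert this into~\eqref{eq:gamma}, and for each $i$ telescope over $i\le j<i'$. We obtain
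\[
\Gamma_{s,m}(u)=\sum_{i=1}^{m-1}\ip{(H_{s+i}-H_{s+i-\ell_i})(y_{s+i'}-y_{s+i})}{y_{s+i'}+y_{s+i}-2u}.
\]
For each $i$ we apply Cauchy--Schwarz jointly in $s$ and the expectation. The middle factor satisfies $\sum_s\E\norm{y_{s+i'}-y_{s+i}}^2\le D(\ell_i)^2$.

Under (A) the matrix factor has norm at most $\omega(\ell_i)$. If $u=y_s$, the last factor is a sum of two increments of lag at most $m$, so index $i$ contributes at most $2\omega(\ell_i)D(\ell_i)D(m)$. For general $u_s$, the last factor has norm at most $2R$ and at most $2n$ values of $s$ matter. The contribution is then at most $2R\sqrt{2n}\,\omega(\ell_i)D(\ell_i)$.

Under (B), only terms with $1\le s+i\le T$ can be nonzero. Over these, the expected squared norms of the matrix factors sum to at most $T\omega(\ell_i)^2$. The contribution is at most $2R\sqrt T\,\omega(\ell_i)D(\ell_i)$.

Finally, at most $m2^{-k}$ indices have $\ell_i=2^k$.
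\end{proof}

\subsection{Bounding displacements and stale reads}
Let $M_0=\max(1,\lfloor1/(16\rho^2)\rfloor)$, with $M_0=\infty$ if $\rho=0$, and let $M=\min(n,M_0)$. Then
\begin{equation}\label{eq:M}
1/M_0\le32\rho^2,\qquad\text{and}\qquad4\rho\sqrt M\le1\ \text{ unless } M=1 .
\end{equation}
Put $Z=0$ under (A) and $Z=4R^2T\rho^2$ under (B). Define
\[
A=(\Nc+Z+2\alpha Me_{t_0})^{1/2},\qquad Q=2T\alpha^2\sigma^2+2\alpha L\btau R^2+Z .
\]

\begin{lemma}\label{lem:diff}
For $1\le m\le M$ we have $W(m)\le2A\rho$ and $D(m)\le2A\sqrt m$.
\end{lemma}
\begin{proof}
Let $l\le m$. For each $s$ and each $t\in[s,s+l)\cap[t_0,t_1]$, apply Lemma~\ref{lem:one} with $u=y_s=x_{\max(s,t_0)}$, which is $\Fc_t$-measurable. The other values of $t$ contribute zero to the left side of~\eqref{eq:gamma}. Summing and using $H_s\succeq I$ gives
\[
\sum_s\E\norm{y_{s+l}-y_s}^2\le l\Nc+2\alpha\sum_{j=0}^{l-1}\sum_{t=t_0}^{t_1}\bigl(e_{\max(t-j,t_0)}-e_{t+1}\bigr)+\sum_s\E|\Gamma_{s,l}(y_s)| .
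\]
In the sum over $t$, all positive terms cancel except at most $j+1$ copies of $e_{t_0}$. So the double sum is at most $l^2e_{t_0}$, and the first two terms on the right total at most $lA^2$. The bounds of Lemma~\ref{lem:freeze} are nondecreasing in the window length. Therefore
\[
D(m)^2\le mA^2+2mW(m)\cdot\begin{cases}D(m)&\text{under (A)},\\ R\sqrt T&\text{under (B)}.\end{cases}
\]
We now use induction on $m$. For $m=1$ we have $W(1)=0$ and $D(1)\le A$. For $m\ge2$, the hypothesis at the lags $2^k<m$ gives $W(m)\le2A\rho$. Under (A), \eqref{eq:M} yields $D(m)^2\le mA^2+\sqrt m\,A\,D(m)$, whence $D(m)\le2A\sqrt m$. Under (B), the inequality $2R\sqrt T\rho=\sqrt Z\le A$ yields $D(m)^2\le3mA^2$.
\end{proof}

\begin{lemma}\label{lem:delay}
We have $A^2\le2Q+3\alpha Me_{t_0}$ and $\Nc\le2Q+\alpha Me_{t_0}/8$.
\end{lemma}
\begin{proof}
Assumption~\ref{as:delay}, applied to each coordinate, gives $\E\norm{x_t-\hat x_t}^2\le\sum_kp_k\E\norm{x_t-x_{t-k}}^2$. Fix $k$ and sum over $t_0\le t\le t_1$. At most $k$ terms have $t-k<t_0$, and each is at most $R^2$. Other terms exist only if $k<n$, and they total at most $D(k)^2$.

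If $k\le M$, then $D(k)^2\le4kA^2$. If $M<k<n$, then $M=M_0$, and the triangle inequality gives $D(k)\le\lceil k/M\rceil D(M)\le4kA/\sqrt M$. By~\eqref{eq:M}, $D(k)^2\le512k^2\rho^2A^2$ in this case. With~\eqref{eq:step} we get
\[
\Nc+Z\le Q+1024\,\alpha L(\btau+B^2\rho^2)A^2\le Q+A^2/32 .
\]
Adding $2\alpha Me_{t_0}$ and rearranging gives the first claim. Substituting it back gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Apply Lemma~\ref{lem:one} with $u=x^*$, and sum over all windows of length $M$. Each $t\in[t_0,t_1]$ lies in exactly $M$ windows. Moreover,
\[
\bigl|\norm{y_{s+M}-x^*}_{H_s}^2-\norm{y_s-x^*}_{H_s}^2\bigr|\le2\kappa R\norm{y_{s+M}-y_s}.
\]
So~\eqref{eq:gamma} and Cauchy--Schwarz give
\[
2\alpha M\sum_{t=t_0}^{t_1}e_{t+1}\le M\Nc+2\kappa R\sqrt{2n}\,D(M)+\sum_s\E|\Gamma_{s,M}(x^*)| .
\]
We bound the last sum by Lemmas~\ref{lem:freeze} and~\ref{lem:diff}. Under (A) it vanishes if $M=1$, and otherwise it is at most $RA\sqrt{2nM}$ by~\eqref{eq:g2} and~\eqref{eq:M}. Under (B) it is at most $2MA\sqrt Z$ by~\eqref{eq:g3}. In both cases,
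\[
\sum_{t=t_0}^{t_1}e_{t+1}\le\frac{\Nc}{2\alpha}+\frac A\alpha\Bigl(4\kappa R\sqrt{n/M}+\sqrt Z\Bigr).
\]
By Lemma~\ref{lem:delay}, together with $M\le n$ and $n/M\le1+32T\rho^2$, the right side is at most
\[
\frac Q\alpha+\frac{ne_{t_0}}{16}+\frac{\sqrt{2Q}}\alpha\Bigl(4\kappa R\sqrt{1+32T\rho^2}+\sqrt Z\Bigr)+\sqrt{\frac{3ne_{t_0}}\alpha}\,\bigl(4\kappa R+\sqrt Z\bigr).
\]
The last term is at most $ne_{t_0}/16+12(4\kappa R+\sqrt Z)^2/\alpha$. Since $Z\le Q$, we have shown that for all $1\le t_0\le t_1\le T$,
\begin{equation}\label{eq:seg}
\sum_{t=t_0}^{t_1}e_{t+1}\le K+\frac{n}{8}\,e_{t_0},\qquad K:=\frac C\alpha\Bigl(Q+\kappa^2R^2+\kappa R\rho\sqrt{TQ}\Bigr).
\end{equation}

It remains to find a good starting time. Let $\epsilon_j=\min_{1\le t\le2^j}e_t$. Lemma~\ref{lem:one} gives $2\alpha e_2\le\kappa R^2+\nu_1\le\kappa R^2+Q$, so $\epsilon_1\le K$. If $2^{j+1}\le T$, apply~\eqref{eq:seg} with $n=2^j$, starting from a time that attains $\epsilon_j$. This gives $\epsilon_{j+1}\le K2^{-j}+\epsilon_j/8$. By induction, $\epsilon_j\le4K2^{-j}$ whenever $2\le2^j\le T$.

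Choosing $T/4<2^j\le T/2$, we find $t_0\le T/2$ with $e_{t_0}\le16K/T$. Then~\eqref{eq:seg} with $t_1=T$ gives $\sum_{T/2\le t\le T}e_{t+1}\le3K$. By convexity, $\E f(\bar x_T)-f^*\le6K/T$.

Finally, $\alpha L\btau\le1$ gives $Q/(\alpha T)\le2\alpha\sigma^2+(2R^2+Z)/(\alpha T)$. Under (A),
\[
\frac{\kappa R\rho\sqrt{TQ}}{\alpha T}\le\sqrt2\,\kappa R\rho\Bigl(\sigma+R\sqrt{\frac{L\btau}{\alpha T}}\Bigr)\le\sqrt2\,\kappa\sigma R\rho+\frac{\kappa^2R^2}{\alpha T}+L\btau R^2\rho^2 .
\]
Under (B) we use $\kappa R\rho\sqrt{TQ}\le Q+\kappa^2R^2T\rho^2$. This proves both bounds.\qed

\section{Technical details of the lower bounds}

\subsection{Steering the iterates by zero-mean noise}
Noise perpendicular to a vector lengthens it by a deterministic amount. A conic constraint converts this gain into a prescribed force.

\begin{lemma}\label{lem:steer}
Let $a,v_1,\dots,v_N$ and $x_1,\dots,x_{T+1}$ be deterministic vectors in $\reals^d$ with $r_{t,i}:=\ip{v_i}{x_t}>0$. Let $H_t$ be deterministic, let $\mu_{t,i}\ge0$, and put $k_{t,i}=r_{t+1,i}-r_{t,i}+\mu_{t,i}$. Suppose that for all $t$,
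\begin{enumerate}[(i)]
\item $H_t(x_{t+1}-x_t)=-\alpha a+\sum_i\mu_{t,i}v_i$;
\item $k_{t,i}\ge0$ for all $i$, and $\sum_ik_{t,i}(2r_{t,i}+k_{t,i})\le\alpha^2\sigma^2$;
\item $\norm{x_t}^2+\sum_ir_{t,i}^2\le R^2/4$.
\end{enumerate}
Consider the objective $f(x,z)=\ip ax$ on
\[
\Xc=\bigl\{(x,z)\in\reals^d\times(\reals^2)^N:\ \norm{z_i}\le\ip{v_i}{x}\ \text{for all } i,\ \ \norm{(x,z)}\le R/2\bigr\},
\]
with multipliers $H_t\oplus I$. There are a starting point and conditionally centered noise of norm at most $\sigma$ for which the $x$-component of~\eqref{eq:iter} equals $x_t$ for all $t$.
\end{lemma}
\begin{proof}
We maintain $\norm{z_{t,i}}=r_{t,i}$. Let $\xi_t$ be independent uniform signs, and let $z^\perp$ denote the rotation of $z$ by a right angle. Use the stochastic gradient $(a,\zeta_t)$, where
\[
\alpha\zeta_{t,i}=\xi_t\sqrt{k_{t,i}(2r_{t,i}+k_{t,i})}\ \,z_{t,i}^\perp/r_{t,i}.
\]
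By (ii), $\norm{\zeta_t}\le\sigma$. The vector $z_{t,i}-\alpha\zeta_{t,i}$ has norm $r_{t,i}+k_{t,i}=r_{t+1,i}+\mu_{t,i}$. Let $n_i$ be its unit direction, and put $z_{t+1,i}=r_{t+1,i}n_i$.

By (iii), the point $(x_{t+1},z_{t+1})$ is feasible. Each constraint $\norm{z_i}-\ip{v_i}{x}\le0$ is active there, with gradient $-v_i$ in $x$ and $n_i$ in $z_i$. The objective in~\eqref{eq:iter}, multiplied by $\alpha$, has gradient $\sum_i\mu_{t,i}v_i$ in $x$ by (i), and $-\mu_{t,i}n_i$ in $z_i$. So the Karush--Kuhn--Tucker conditions hold, and this point is the unique minimizer.
\end{proof}

\subsection{A wave with large Fourier coefficients}
We use two classical facts~\citep{rudin,katz}. For each power of two $n$ there are signs $\varepsilon_0,\dots,\varepsilon_{n-1}$ with $|\sum_{\nu<n}\varepsilon_\nu e^{\mathrm i\nu\theta}|\le\sqrt{2n}$ for all real $\theta$ (Rudin--Shapiro). A trigonometric polynomial $P$ of degree at most $n$ satisfies $\sup|P'|\le n\sup|P|$ (Bernstein).

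\begin{lemma}\label{lem:wave}
Let $\omega$ be a concave modulus, let $J\ge0$ be an integer, and put $N=2^{J+2}$. There are $N$-periodic sequences $\phi,\psi:\ints\to\reals$ such that
\[
|\phi(j)|\le\tfrac12,\qquad|\phi(j+m)-\phi(j)|\le\omega(m),\qquad\sum_{j=1}^N\psi(j)=0,
\]
\[
\frac1N\sum_{j=1}^N\psi(j+s)\psi(j+t)=\one[s\equiv t]-\frac1N,\qquad
\epsilon:=\frac1N\sum_{j=1}^N\phi(j)\psi(j)\ge\frac1{54}\sum_{k=0}^J\omega(2^k)2^{-k/2},
\]
where $\equiv$ denotes congruence modulo $N$.
\end{lemma}
\begin{proof}
For $0\le k\le J$ put $n_k=2^{J-k}$. The bands $[n_k,2n_k)$ partition the frequencies $1\le\nu<N/2$. Place Rudin--Shapiro signs $\varepsilon_\nu$ on each band, and define
\[
\phi_k(j)=\frac1{\sqrt{2n_k}}\sum_{\nu=n_k}^{2n_k-1}\varepsilon_\nu\cos\frac{2\pi\nu j}N,\qquad
\psi(j)=\frac1{\sqrt N}\Bigl[(-1)^j+2\sum_{\nu=1}^{N/2-1}\varepsilon_\nu\cos\frac{2\pi\nu j}N\Bigr].
\]
The zeroth Fourier coefficient of $\psi$ vanishes, and all others have modulus $N^{-1/2}$. This gives the two identities for $\psi$. The classical facts and orthogonality give
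\[
|\phi_k|\le1,\qquad|\phi_k(j+m)-\phi_k(j)|\le\pi\min(1,m2^{-k}),\qquad\frac1N\sum_{j=1}^N\phi_k(j)\psi(j)=\frac{2^{-k/2}}{\sqrt8}.
\]

Let $\tilde\omega$ interpolate $\omega$ linearly between the nodes $0,1,2,4,\dots,2^J$, and let it be constant afterwards. It is concave and nondecreasing, and $\tilde\omega\le\omega$. Hence $\tilde\omega(m)=\sum_{k=0}^J\theta_k\min(1,m2^{-k})$, where $\theta_k\ge0$ is $2^k$ times the drop in slope at $2^k$.

Put $\phi=\pi^{-1}\sum_k\theta_k\phi_k$. Then $|\phi|\le\omega(2^J)/\pi\le\frac12$, and the increments of $\phi$ are bounded by $\tilde\omega$. Finally,
\[
\sum_{l=0}^J\omega(2^l)2^{-l/2}=\sum_{k=0}^J\theta_k2^{-k/2}\sum_{l=0}^J2^{-|l-k|/2}\le6\sum_{k=0}^J\theta_k2^{-k/2}=6\pi\sqrt8\,\epsilon\le54\,\epsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
It suffices to give one instance for each of the three terms.

\emph{First term.} Take $\Xc=[0,R]$, $x_1=R$, $H_t=1$, $f(x)=Rx/(2\alpha T)$ and no noise. All iterates are at least $R/2$, so the error is at least $R^2/(4\alpha T)$.

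\emph{Second term.} Use Lemma~\ref{lem:steer} with $N=1$ and a unit vector $v$. Take $a=\sigma v/2$, $\mu_t=\alpha\sigma/2$ and $x_t=rv$, where $r=\min(\alpha\sigma,R)/4$. Conditions (i)--(iii) hold for any $H_t$. The origin is feasible, so the error is at least $\min(\alpha\sigma^2,\sigma R)/8$.

\emph{Third term.} Since $\rho\le4$, the second instance suffices unless $\alpha\sigma\le R\rho$. Assume this inequality. Let $J$ be the least integer with $2^{J/2}\ge5/\rho$. Then $\sum_{k>J}2^{-k/2}\le\rho/2$. So Lemma~\ref{lem:wave} gives $\epsilon\ge\rho/108$ with $\sqrt N\le15/\rho$. By Cauchy--Schwarz, also $\epsilon\le1$.

Index the coordinates of $\reals^{2N}$ by $(j,\varsigma)\in\{1,\dots,N\}\times\{\pm1\}$, and define
\[
b_t(j,\varsigma)=\frac{\varsigma\,\psi(t+j)}{\sqrt{2N}},\qquad w(j,\varsigma)=\frac1{\sqrt{2N}},\qquad H_t=\diag\bigl(\tfrac32+\varsigma\,\phi(t+j)\bigr),\qquad\tilde b_t=H_tb_t .
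\]
These multipliers satisfy (A) with $\kappa=2$. The vectors $b_t$ are odd in $\varsigma$, while $w$ and $\tilde b_t-\frac32b_t$ are even. Odd and even vectors are orthogonal, so Lemma~\ref{lem:wave} gives
\begin{equation}\label{eq:gram}
\ip{b_s}{b_t}=\tfrac23\ip{\tilde b_s}{b_t}=\one[s\equiv t]-\tfrac1N,\quad
\ip{\tilde b_t}{w}=\epsilon,\quad\sum_{t=1}^Nb_t=0,\quad\frac1N\sum_{t=1}^N\tilde b_t=\epsilon w .
\end{equation}
Put $\lambda=\sigma/75$ and $u_t=\alpha\lambda\sum_{l=0}^{N-1}(1-l/N)\,b_{t+l}$. Then $u_t\perp w$, and~\eqref{eq:gram} gives
\begin{equation}\label{eq:orbit}
u_{t+1}-u_t=-\alpha\lambda b_t,\qquad\norm{u_t}\le\alpha\lambda\sqrt N\le R/5,\qquad
\ip{\tilde b_{t+l}}{u_t}=\frac{3\alpha\lambda}{4}\cdot\frac{N-1-2l}{N}
\end{equation}
for $0\le l<N$. Apply Lemma~\ref{lem:steer} in $\reals^{2N}\times\reals$, with multiplier $1$ on the last coordinate and
\[
x_t=(u_t,\alpha\lambda),\quad v_i=(-\tilde b_i,1),\quad a=\lambda\bigl(-\tfrac32\epsilon w,\tfrac52\bigr),\quad\mu_{t,i}=\alpha\lambda\bigl(\tfrac3{2N}+\one[i\equiv t]\bigr).
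\]
Both sides of (i) equal $(-\alpha\lambda\tilde b_t,0)$. By~\eqref{eq:orbit}, $\frac14\alpha\lambda<r_{t,i}<\frac74\alpha\lambda$. Also $r_{t+1,i}-r_{t,i}=\frac32\alpha\lambda(\one[i\equiv t]-\frac1N)$, so $k_{t,i}=\frac52\alpha\lambda\one[i\equiv t]$. The sum in (ii) is therefore at most $15\alpha^2\lambda^2\le\alpha^2\sigma^2$. The left side of (iii) is at most $5N\alpha^2\lambda^2\le R^2/5$.

The objective is positive at every iterate, hence on their convex hull. The point $x=-\frac R4(w,\epsilon)$, $z=0$ is feasible, because $\ip{v_i}{x}=0$ for all $i$ and $\norm x\le R/2$. Its value is $-\lambda\epsilon R/4\le-c\,\sigma R\rho$.\qed

\medskip
\emph{Exact gradients (Remark~\ref{rmk:lip}).} The first instance is $\sigma$-Lipschitz when $\alpha\ge R/(\sigma T)$. For the other two terms, let $\Xc$ be the ball of radius $R/2$.

For the second term, take $H_t=I$ and $f(y,z)=\sigma\max(|y|-\alpha\sigma/4,\,z)$. The iterates alternate between the points $(\pm\alpha\sigma/2,0)$. We have $f\ge0$ on the line $z=0$, whereas $f(0,-\alpha\sigma/4)=-\alpha\sigma^2/4$.

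For the third term, take $f(u)=\lambda\max_i\ip{\tilde b_i}{u}$ with the multipliers above. By~\eqref{eq:orbit}, $f$ is differentiable at $u_t$ with gradient $\lambda\tilde b_t$, so the method started at $u_1$ follows $u_t$. On the span of the iterates, $f(u)\ge\lambda\epsilon\ip wu=0$, whereas $f(-Rw/2)=-\lambda\epsilon R/2$.

\subsection{Proof of Theorem~\ref{thm:every}}
Since $q_t\in[\frac13,\frac23]$, we have $\delta\le\frac13$. If $\alpha\sigma\sqrt m>R$, the instance for the second term of Theorem~\ref{thm:lower}, with $v=(1,0)$, has error at least $\sigma R/(8\sqrt m)$. Otherwise put $\lambda=\sigma/(12\sqrt m)$. We use Lemma~\ref{lem:steer} with $N=1$ and
\[
v=(1,-1),\qquad a=\lambda(5+\delta,-5),\qquad x_t=(r_t+y_t,\,y_t).
\]
Start from $r_1=2m\alpha\lambda$ and $y_1=0$, and write $\Delta$ for forward differences. For $t$ in the first half of a block of $2m$ steps, set
\[
\Delta r_t=-\Delta r_{t+m}=\beta\operatorname{sign}(q_{t+m}-q_t),
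\]
where $\beta$ depends on the block. For all $t$, set $\Delta y_t=-q_t\Delta r_t-\alpha\lambda\delta/(h_t+h_t')$.

Over a block, the terms $-q_t\Delta r_t$ sum to at least $\beta m\delta$, and the subtracted terms sum to at most $\alpha\lambda m\delta$. So we can choose $\beta\in[0,\alpha\lambda]$ such that both $r$ and $y$ return to their initial values. Then $|\Delta y_t|\le\alpha\lambda$, $|y_t|\le m\alpha\lambda$ and $m\alpha\lambda\le r_t\le3m\alpha\lambda$.

Put $\mu_t=5\alpha\lambda-h_t'\Delta y_t\in[3\alpha\lambda,7\alpha\lambda]$. This definition is the second coordinate of (i). The first follows from $h_t(\Delta r_t+\Delta y_t)+h_t'\Delta y_t=-\alpha\lambda\delta$. Next, $2\alpha\lambda\le k_t\le8\alpha\lambda$, so the sum in (ii) is at most $112m\alpha^2\lambda^2\le\alpha^2\sigma^2$. The left side of (iii) is at most $26m^2\alpha^2\lambda^2\le R^2/4$.

At the iterates the objective equals $5\lambda r_t+\lambda\delta(r_t+y_t)\ge0$. At the feasible point $x=-\frac R4(1,1)$, $z=0$, it equals $-\lambda\delta R/4=-\sigma R\delta/(48\sqrt m)$.\qed

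\section{Technical details for AdaDelay}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
Write points of the plane as $x=(r+y,\,y)$. Let $\Xc=\{r\ge0,\ \norm x\le1\}$ and $x_1=0$. The losses are $\eta\ip\xi x$, where $\xi$ is uniform on $\{(20,0),(-7,-9)\}$. Thus $f(x)=\eta(\frac{13}2r+2y)$ and $f^*\le-\sqrt2\,\eta$.

First omit the constraint $\norm x\le1$. The update on the half-plane is
\[
r_{t+1}=\Bigl(r_t-\frac\eta{\sqrt t}\Bigl(\frac{\xi_{t,1}}{c_{t,1}}-\frac{\xi_{t,2}}{c_{t,2}}\Bigr)\Bigr)_+,\qquad
4\,\Delta y_t=-c_{t,1}\Delta r_t-\frac{\eta(\xi_{t,1}+\xi_{t,2})}{\sqrt t}.
\]
If $t$ is odd and $r_t=0$, then $r_{t+1}$ is $0$ or $4\eta/\sqrt t$ with equal probability. For either sample, the next step subtracts $20\eta/(3\sqrt{t+1})\ge4\eta/\sqrt t$, so $r_{t+2}=0$.

The increments $y_{t+2}-y_t$ for odd $t$ are therefore independent and bounded by $C\eta/\sqrt t$. Their means are $\frac\eta2(t^{-1/2}-(t+1)^{-1/2})$, which sum to at most $\eta/2$. Take $\eta=c/\sqrt{\log T}$ with $c$ small. By Kolmogorov's inequality, with probability at least $\frac12$ all of $x_1,\dots,x_{T+1}$ have norm at most $\frac14$. On this event the omitted constraint is inactive, and $f\ge-\eta/2$ on the convex hull of the iterates. The expected error is at least $\eta/3$.
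\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ada}]
Apply Theorem~\ref{thm:upper} to the steps $T<t\le2T$, with the earlier iterates as the initial history. Put $\alpha=1/(L+c_{\min}\sqrt T)$, and let $H_t$ be $\alpha$ times the diagonal matrix of inverse step sizes. Then $I\preceq H_t\preceq\kappa I$ with $\kappa=2c_{\max}/c_{\min}$. For $T<s\le t\le2T$,
\[
\norm{H_t-H_s}\le\frac{2\max_j|c_{t,j}-c_{s,j}|}{c_{\min}}+\frac{\kappa}{4T}\Bigl(t-s+\max_j\tau_{t,j}+\max_j\tau_{s,j}\Bigr).
\]
Since $\E\max_j\tau_{t,j}^2\le SB^2$, condition (B) holds with
\[
\omega(m)=\kappa\bigl[\Lambda(m/T)^\gamma+m/T+\sqrt S\,B/T\bigr].
\]
Because $\gamma>\frac12$ and $T\ge SB^2$, summing the geometric series in~\eqref{eq:rho} bounds $T\rho^2$ by a constant depending only on $\gamma$, $\Lambda$ and $\kappa$. The same constant bounds $B^2\rho^2$. For $C'$ large enough, the lower bound on $T$ now gives~\eqref{eq:step} and $\alpha\asymp1/(c_{\min}\sqrt T)$. The second bound of Theorem~\ref{thm:upper} is the claim.
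\end{proof}

\end{document}
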